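# Optimal Byzantine Error of Anonymous, Local and Finite-Alphabet Decentralized Optimization over Asymmetric Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** On static undirected expanders, the total variation penalty method of Peng, Li and Ling has a mean-square error that is linear in the fraction $\beta$ of links attached to Byzantine agents. We determine how far such a guarantee extends when the two directions of a link are not equally available. The network is a directed graph redrawn independently at every time. Its symmetrized average has conductance at least $\Phi\in(0,1/2)$, and the two link frequencies of a pair of regular agents differ by a factor of at most $\rho$. Put $\rho_c=(1+\Phi)/(1-\Phi)$ and $\theta=1-\ln\rho/\ln\rho_c$. For smooth strongly convex costs with bounded minimizer and bounded heterogeneity, we prove that the optimal worst-case error is $\beta^{\min\{1,2\theta\}+o(1)}$ when $\rho\le\rho_c$. It is of order $\beta$ when $\rho<\sqrt{\rho_c}$, and it stays bounded away from zero when $\rho>\rho_c$. Optimality holds in each of three classes: deterministic anonymous methods with unlimited time, arbitrary methods whose running time is independent of the network size $n$, and arbitrary finite-alphabet methods running for at most $\exp(n^{1/4})$ rounds. One method, which needs to know $\beta$, belongs to all three classes and attains the exponent.

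**Keywords:** Decentralized stochastic optimization, Byzantine attacks, lower bounds, directed networks, time-varying networks

## 1. Introduction

In decentralized stochastic optimization, agents minimize the sum of their local costs by sampling local data and exchanging messages with neighbors. Byzantine agents may send arbitrary messages, and with heterogeneous data they cause an error that further iterations do not remove. It is then important to know how quickly this error decreases as the attack becomes smaller.

Peng, Li and Ling [1] address this question with a total variation (TV) penalty, which lets every neighbor exert a force of at most $\lambda$ on each coordinate. Over a static network with $n$ regular agents, their Theorem 2 bounds the mean-square error per agent by an $O(1/k)$ term plus a floor proportional to $\lambda^2n^{-1}\sum_i|\mathcal B_i|^2$. Here $\mathcal B_i$ is the set of Byzantine neighbors of agent $i$. By the cut criterion of Ben-Ameur, Bianchi and Jakubowicz [2], a penalty independent of $n$ suffices on expanders. The floor is then $O(\beta)$, where $\beta$ is the fraction of Byzantine links, and it is reached without identifiers in a time independent of $n$. The work of [1] also treats time-varying networks, with an additional error term, through an *average network* weighted by link frequencies. All of its links are undirected, so that the forces between regular agents cancel in pairs. Its introduction observes that existing methods for directed time-varying networks ignore Byzantine agents.

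Later work has sharpened the theory for undirected networks, through clipping and other aggregation rules [3, 4], spectral limits on the breakdown point [5], and lower bounds for particular families of aggregators [6]. On directed networks, screening methods reach a point in the convex hull of the local minimizers of scalar costs [7, 8], which need not be near the minimizer of the sum. Without attacks, push-sum corrects directedness exactly by using out-degrees [9, 10]. The error caused by failed links has been studied for push-sum [11] and for linear averaging [12]. To our knowledge, the optimal Byzantine error as a function of link asymmetry has not been determined.

This paper determines its exponent for randomly activated links, in terms of the conductance $\Phi<1/2$ of the average network and the largest ratio $\rho$ between the two frequencies of a pair. With $\rho_c=(1+\Phi)/(1-\Phi)$, there are three regimes.

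- If $\rho<\sqrt{\rho_c}$, the linear dependence on $\beta$ in [1] can be retained.
- If $\sqrt{\rho_c}<\rho<\rho_c$, it cannot. The optimal exponent of $\beta$ is $2(1-\ln\rho/\ln\rho_c)<1$.
- If $\rho>\rho_c$, an arbitrarily small fraction of Byzantine links forces a constant error.

The lower bounds apply to methods that are deterministic and anonymous, or run for at most $c\ln n$ rounds, or use at most $\frac13\log_2n$ bits per message for at most $\exp(n^{1/4})$ rounds. We do not prove optimality outside these three classes.

Several earlier ideas enter the proofs. Agents with identical views are described by graph fibrations [13]. Such views make anonymous averaging impossible without out-degrees [14], while out-degrees give a linear system for the sizes of the view classes [15]. We construct expanders on which this system is as unstable as $\Phi$ and $\rho$ allow, and extend the bound to short computations by the locality argument of [16]. Biased walks can concentrate on small sets [17], and a bias towards two such sets can destroy the mixing of an expander [18]. Our network has this two-well shape. The matching method combines clipped push-sum with a vote (Section 2), and its analysis rests on an $\ell_q$ estimate with the largest possible range of $q$ (Section 3). Section 4 evaluates the exponent in examples.

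## 2. Problem Statement and Algorithm Development

### 2.1. Asymmetric Time-Varying Networks

Let $\mathcal R$ and $\mathcal B$ be the sets of regular and Byzantine agents, and let $n=|\mathcal R|$. As in [1], regular agent $i$ has the cost $f_i(x)=\mathbb E[F(x,\xi_i)]+f_0(x)$, and the goal is to find
$$\tilde x^*=\arg\min_{x\in\mathbb R^p}\sum_{i\in\mathcal R}f_i(x).$$

At times $k=1,2,\ldots$ the network is a directed graph $\mathcal G^k$ without loops. Parallel links are allowed. The graphs are independent and identically distributed, and independent of the data samples. For an integer $d\ge1$ that fixes the scale of the degrees, define the normalized frequencies
$$a_{ij}=\frac1d\,\mathbb E[\text{number of links }i\to j\text{ in }\mathcal G^k],\qquad s_{ij}=\frac{a_{ij}+a_{ji}}2 .$$

**Assumption 1 (Degrees).** The number $D_i$ of links entering or leaving a regular agent $i$ satisfies $\mathbb ED_i\le2d$ and $\mathbb E\exp(D_i/(2d))\le e^2$.

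In particular, $\sum_js_{ij}\le1$. The second inequality holds if $D_i\le2d$ always. It also follows from the first if links, or two-way edges, are activated independently.

**Assumption 2 (Conductance).** For some $\Phi\in(0,1/2)$, every $S\subset\mathcal R$ with $|S|\le n/2$ satisfies $\sum_{i\in S,\,j\in\mathcal R\setminus S}s_{ij}\ge\Phi|S|$.

**Assumption 3 (Asymmetry).** For some $\rho\ge1$, we have $a_{ij}\le\rho\,a_{ji}$ for all $i,j\in\mathcal R$.

**Assumption 4 (Byzantine Links).** The numbers $b_i=\sum_{j\in\mathcal B}s_{ij}$ satisfy $\frac1n\sum_{i\in\mathcal R}b_i\le\beta$, where $\beta\in(0,1/2]$.

**Assumption 5 (Costs).** Every $f_i$ is $u$-strongly convex and has an $L$-Lipschitz gradient. Independent samples give unbiased stochastic gradients with variance at most $\delta^2$. Moreover, $\|\tilde x^*\|\le G$ and $\|\nabla f_i(\tilde x^*)\|\le uG$. We write $\kappa=L/u$.

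At every time, a regular agent learns its current out-degree and broadcasts one message on its out-links. It then receives the multiset of messages on its in-links, without being told who sent them, and computes a model $x_i^k$. Local memory and computation are unlimited, and all constants in the assumptions are known. Byzantine agents know everything except future randomness, and may put one arbitrary message, or none, on each of their out-links.

An *instance* consists of a network, costs and an attack that satisfy Assumptions 1–5. The error is
$$\mathrm{Err}^k=\frac1n\sum_{i\in\mathcal R}\mathbb E\|x_i^k-\tilde x^*\|^2 .$$

A method is *deterministic and anonymous* if all regular agents run the same program, with no identifiers and no randomness other than their samples. A general method may also use private randomness and distinct identifiers from $\{1,\ldots,n^3\}$. We assign identifiers uniformly at random, so a lower bound at a given time also holds for the worst assignment. In the lower bounds, all methods may know $n$.

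**Remark 1.** The static networks of [1], and its networks with independently activated edges, have $\rho=1$.

### 2.2. Clipped Push-Sum Followed by a Vote

The method has parameters $q>1$, $\eta\in(0,1/8]$ and an integer $T$, which are chosen in the analysis. Put
$$M=\beta^{-1/q},\qquad N=\lceil\beta^{-2}\rceil,\qquad J=\lceil\beta^{-1}\rceil ,$$
and let $[\cdot]_M$ be the projection onto $[0,M]$.

A *phase* lasts $N$ rounds. During it, every regular agent repeatedly broadcasts one fixed scalar, rounded down to a multiple of $\beta$. Let $\mathcal M_i^k$ be the multiset of numbers received at time $k$, and let $o_i^k$ be the out-degree. A *push phase* on $y_i\in[0,M]$ ends with the update
$$y_i\leftarrow\Big[y_i+\frac{\eta}{dN}\sum_{k}\Big(\sum_{m\in\mathcal M_i^k}[m]_M-o_i^ky_i\Big)\Big]_M. \tag{1}$$
A *pull phase* on $g_i\in[0,1]$ ends with the update
$$g_i\leftarrow\Big[g_i+\frac{\eta}{dN}\sum_{k}\sum_{m\in\mathcal M_i^k}\big([m]_1-g_i\big)\Big]_1. \tag{2}$$
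The sums over $k$ run over the rounds of the phase.

**Algorithm 1** (Robust averaging). *Input:* $z_i\in[0,1]$.

1. Starting from $\hat y_i=1$ and $\hat w_i=z_i$, apply $T$ push phases to $\hat y$ and $T$ push phases to $\hat w$.
2. Set $\hat z_i=[\hat w_i/\hat y_i]_1$, or $\hat z_i=0$ if $\hat y_i=0$.
3. For $j=1,\ldots,J$, start from $g_i=\mathbb I\{\hat z_i\ge j/J\}$ and apply $T$ pull phases. Vote $1$ if the final $g_i$ exceeds $1/2$, and vote $0$ otherwise.
4. Return the average $z_i^{\rm out}$ of the agent's $J$ votes.

Clipping limits the mass that a Byzantine link can carry, but it also destroys legitimate mass. The level $M$ balances these two effects. After Step 2, the agents with large errors may still far outnumber the Byzantine links. Step 3 corrects them by computing a weighted median.

**Algorithm 2** (Robust optimization). Start from $x_i=0$ and repeat $\lceil\kappa\ln(1/\beta)\rceil$ times.

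1. Take a stochastic gradient step from $x_i$ with step size $1/L$ and batch size $1+\lfloor\delta^2/(L^2G^2\beta)\rfloor$. Project the result onto $[-4G,4G]^p$.
2. Average each coordinate with Algorithm 1, identifying $[-4G,4G]$ affinely with $[0,1]$.
3. Let $x_i$ be the projection of the result onto the ball $\{\|x\|\le G\}$.

The final model is kept at all later times. Each message has $O(\ln(1/\beta))$ bits.

## 3. Performance Analysis

Throughout, we write
$$\rho_c=\frac{1+\Phi}{1-\Phi},\qquad\theta=1-\frac{\ln\rho}{\ln\rho_c}.$$
The proofs are in the appendices.

### 3.1. Upper Bound

For vectors indexed by $\mathcal R$, we use the normalized quantities $\|y\|_q=(\frac1n\sum_i|y_i|^q)^{1/q}$, $\langle y,v\rangle=\frac1n\sum_iy_iv_i$ and $\langle y\rangle=\langle y,\mathbf 1\rangle$. Without attacks, clipping, rounding or sampling error, a push phase applies the matrix
$$P=I+\eta\mathcal L,\qquad(\mathcal Ly)_i=\sum_{j\in\mathcal R}(a_{ji}y_j-a_{ij}y_i).$$

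**Lemma 1.** *Suppose that Assumptions 1–3 hold, $q>1$ and $\rho^q<\rho_c$. There are $\eta\in(0,1/8]$ and $C,c>0$, depending only on $(\Phi,\rho,q)$, with the following properties.*

*(i) $\|P^ty\|_q\le C\|y\|_q$ for all $y$ and all $t\ge0$.*

*(ii) $\|P^tv\|_q\le Ce^{-ct}\|v\|_q$ whenever $\langle v\rangle=0$.*

*(iii) For every $\gamma\in(0,1/2)$ there are $t_\gamma,c_\gamma>0$, depending only on $(\Phi,\rho,q,\gamma)$, such that for each $t\ge t_\gamma$ at least $(1-\gamma)n$ entries of $P^t\mathbf 1$ are at least $c_\gamma$.*

By (i) and Hölder's inequality, a fraction $\beta$ of the agents holds at most $C\beta^{1-1/q}$ of the push-sum weight. The condition $\rho^q<\rho_c$ is the same as $1-1/q<\theta$, which explains the exponent below.

**Theorem 1.** *Suppose that Assumptions 1–5 hold, $\rho<\rho_c$ and $0<\theta'<\theta$. The parameters of Algorithm 2 can be chosen so that it stops after $K\le Cp\kappa\beta^{-3}\ln^2(1/\beta)$ rounds and, under every attack,*
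$$\mathrm{Err}^k\le Cp\kappa^2G^2\big(\beta+\beta^{2\theta'}\big)\qquad\text{for all }k\ge K.$$
*The constant $C$ depends only on $(\Phi,\rho,\theta')$.*

Neither the error bound nor the bound on $K$ depends on $n$ or $d$. Unlike the TV method, Algorithm 2 needs the bound $\beta$, and it is not exact in the absence of attacks. We have not optimized $K$ or the dependence on $p$ and $\kappa$.

### 3.2. Lower Bound

**Theorem 2.** *Let $\Phi\in(0,1/2)$ and $\rho\ge1$, and let $\theta''\ge0$ satisfy $\theta''>\theta$. There are $c,\beta_0>0$ and an integer $d$, depending only on $(\Phi,\rho,\theta'')$, for which the following holds. Fix $\beta\in(0,\beta_0]$ and one of these cases:*

*(I) deterministic anonymous methods with unlimited messages, at all times $k$;*

*(II) general methods with unlimited messages, at times $k\le c\ln n$;*

*(III) general methods with at most $n^{1/3}$ possible messages (counting silence), at times $k\le\exp(n^{1/4})$.*

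*There are arbitrarily large $n$ such that, for every method in that case, two instances with $n$ regular agents, quadratic costs and deterministic samples have errors satisfying*
$$\mathrm{Err}_+^k+\mathrm{Err}_-^k\ge cG^2\big(\beta+\beta^{2\theta''}\big) \tag{3}$$
*at all the stated times. If $\theta''<1/2$, then in cases (I) and (II) the Byzantine agents never send a message.*

The term $\beta$ in (3) comes from a standard simulation argument, of the kind used in [3, 5]. The new term is $\beta^{2\theta''}$. When $\rho>\rho_c$ we have $\theta<0$, so we may take $\theta''=0$.

The hard network has two sides with opposite costs, and the minimizer depends on which side is larger. Each side carries a funnel of geometrically shrinking levels. All degrees are the same on the two sides, and the difference in size is absorbed by a few Byzantine listeners at the ends of the funnels. In case (III), further Byzantine agents hide the random fluctuations that might reveal the sizes.

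Theorem 2 also shows that Lemma 1 fails for every $q>1$ with $\rho^q>\rho_c$, provided that $\rho>\sqrt{\rho_c}$. Otherwise the proof of Theorem 1 would give an error smaller than (3).

### 3.3. The Optimal Exponent

Fix $\Phi,\rho,u,L,G,\delta$ and $p$. With suprema over all instances, and hence over all $d$, define the optimal errors of anonymous, local and finite-alphabet methods:
$$\begin{aligned}
\mathcal E_{\rm I}(\beta)&=\inf_{\text{deterministic anonymous methods}}\ \sup\ \limsup_{k\to\infty}\mathrm{Err}^k,\\
\mathcal E_{\rm II}(\beta)&=\inf_{\text{general methods}}\ \inf_k\ \sup\ \mathrm{Err}^k,\\
\mathcal E_{\rm III}(\beta)&=\inf_{\text{general methods with a fixed finite alphabet}}\ \limsup_{n\to\infty}\ \sup_{|\mathcal R|=n}\mathrm{Err}^{\lfloor\exp(n^{1/4})\rfloor}.
\end{aligned}$$
Theorems 1 and 2 together give the main result.

**Theorem 3.** *Let $\Phi\in(0,1/2)$ and $\rho\ge1$. Each $\mathcal E\in\{\mathcal E_{\rm I},\mathcal E_{\rm II},\mathcal E_{\rm III}\}$ satisfies*
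$$\lim_{\beta\to0}\frac{\ln\mathcal E(\beta)}{\ln\beta}=\min\big\{1,\,2\max\{\theta,0\}\big\}.$$
*Moreover, as $\beta\to0$, we have $\mathcal E(\beta)=\Theta(\beta)$ if $\rho<\sqrt{\rho_c}$, and $\mathcal E(\beta)=\Theta(1)$ if $\rho>\rho_c$.*

## 4. Numerical Examples

The following values are evaluations of Theorem 3, not simulations.

**Well-connected networks.** For $\Phi=1/3$, the two thresholds are $\sqrt2$ and $2$.

| $\rho$ | 1 | 1.4 | 1.5 | 1.8 | $\ge2$ |
|---|---|---|---|---|---|
| Optimal exponent of $\beta$ | 1 | 1 | 0.83 | 0.30 | 0 |

Since $\rho_c<3$ whenever $\Phi<1/2$, an asymmetry of $3$ forces a constant worst-case error at every conductance covered by the theorem.

**Weakly connected networks.** For $\Phi=0.05$, the thresholds are about $1.051$ and $1.105$. A difference of 5% between the two directions still permits an error of order $\beta$. A difference of 11% rules out a vanishing worst-case error in all three classes.

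## 5. Conclusion

For anonymous, local and finite-alphabet methods over independently redrawn networks, the linear Byzantine error of [1] extends to every asymmetry below $\sqrt{\rho_c}$ and to none above it. The optimal exponent then decreases continuously and reaches zero at $\rho_c$. We have not determined the subpolynomial factors for $\sqrt{\rho_c}\le\rho\le\rho_c$, including whether the error vanishes at $\rho_c$. Methods that combine identifiers with long messages and long running times are not covered by the new lower bound.

## Appendix A. Proof of Lemma 1

**Proof.** Increasing $\rho$ slightly if necessary, assume that $\rho>1$. The row and column sums of $(a_{ij})_{i,j\in\mathcal R}$ are at most $2$, so $\mathcal L$ has norm at most $4$ on every $\ell_q$. For $\eta\le1/8$, the matrix $P$ is nonnegative and column stochastic, with diagonal entries at least $3/4$.

**Step 1.** Put $c_1=(1-\rho^{1-q})/q$. We claim that, for $y\ge y'\ge0$,
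$$(y-\rho y')\big(y^{q-1}-y'^{\,q-1}\big)\ge c_1\big(y^q-\rho^qy'^{\,q}\big). \tag{4}$$
This is clear if $y'=0$. Otherwise, scale so that $y'=1$. The left side equals $\psi(y)(y^q-\rho^q)$, where
$$\psi(y)=(1-y^{1-q})\,\frac{1-\rho/y}{1-(\rho/y)^q},\qquad\psi(\rho)=c_1.$$
Both factors are nonnegative and nondecreasing for $y\ge1$. For the second factor, this follows from the convexity of $t\mapsto t^q$. Hence $(\psi(y)-c_1)(y^q-\rho^q)\ge0$, which is (4).

Now let $y\ge0$ be a vector, and order each pair of regular agents so that $y_i\ge y_j$. Assumption 3 gives
$$a_{ij}y_i-a_{ji}y_j\ge\frac{2s_{ij}}{1+\rho}(y_i-\rho y_j).$$
Put $\phi=(\rho^q-1)/(\rho^q+1)$, which is less than $\Phi$ because $\rho^q<\rho_c$. With $c_2=c_1(1+\rho^q)/(1+\rho)$, inequality (4) yields
$$\begin{aligned}
-n\langle y^{q-1},\mathcal Ly\rangle&=\sum_{\{i,j\}}(a_{ij}y_i-a_{ji}y_j)(y_i^{q-1}-y_j^{q-1})\\
&\ge c_2\sum_{\{i,j\}}s_{ij}\big(|y_i^q-y_j^q|-\phi(y_i^q+y_j^q)\big).
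\end{aligned}$$
At most $n/2$ entries of $y$ exceed $2\|y\|_1$. Apply Assumption 2 to the sets $\{i:y_i^q>t\}$ and integrate over $t\ge(2\|y\|_1)^q$. This gives
$$\sum_{\{i,j\}}s_{ij}|y_i^q-y_j^q|\ge\Phi n\big(\|y\|_q^q-2^q\|y\|_1^q\big).$$
Also $\sum_{\{i,j\}}s_{ij}(y_i^q+y_j^q)\le n\|y\|_q^q$. Therefore, with $c_3=c_2(\Phi-\phi)>0$,
$$\langle y^{q-1},\mathcal Ly\rangle\le-c_3\|y\|_q^q+C\|y\|_1^q. \tag{5}$$

**Step 2.** Take $\eta=\min\{1/8,c_3/64\}$. For $\alpha\in[0,\eta]$, the vector $y_\alpha=y+\alpha\mathcal Ly$ is nonnegative, with $\|y_\alpha\|_1=\|y\|_1$ and $\|y_\alpha\|_q\ge\|y\|_q/2$. By (5) and Hölder's inequality,
$$\frac1q\frac{\mathrm d}{\mathrm d\alpha}\|y_\alpha\|_q^q=\langle y_\alpha^{q-1},\mathcal Ly_\alpha-\alpha\mathcal L^2y\rangle\le-(c_3-32\eta)\|y_\alpha\|_q^q+C\|y\|_1^q .$$
Integration gives $\|Py\|_q^q\le(1-c_4)\|y\|_q^q+C\|y\|_1^q$ for some $c_4\in(0,1)$. Iterate this inequality and use $|P^tv|\le P^t|v|$. For every real vector $v$, we obtain
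$$\|P^tv\|_q\le e^{-c_5t}\|v\|_q+C_1\|v\|_1, \tag{6}$$
with $c_5>0$ and $C_1\ge1$. This proves (i).

**Step 3.** Fix $A\ge1$ and $\gamma\in(0,1/2)$. We show that, for every sufficiently large integer $t_0$, there is $c_0\in(0,1/2]$ such that
$$y\ge0,\ \ \|y\|_1=1,\ \ \|y\|_q\le A\quad\Longrightarrow\quad|\{i:(P^{t_0}y)_i\ge c_0\}|\ge(1-\gamma)n. \tag{7}$$
Let $q'=q/(q-1)$, $\gamma_0=\min\{\gamma,(2A)^{-q'}\}$ and $\gamma_1=\Phi\gamma_0/2$. By Hölder's inequality, at least $\gamma_0n$ entries of $y$ are at least $1/2$.

If $\gamma_0n\le|S|\le(1-\gamma_0)n$, the cut of $S$ has weight at least $2\gamma_1n$. Each agent outside $S$ contributes at most $1$ to it. Hence at least $\gamma_1n$ agents $j\notin S$ have $\sum_{i\in S}s_{ij}\ge\gamma_1$, and so $\sum_{i\in S}a_{ij}\ge\gamma_1/\rho$.

Thus, if a nonnegative vector is at least $h$ on $S$, its image under $P$ is at least $h\eta\gamma_1/\rho$ on $S$ and on $\gamma_1n$ further agents. The bound on $S$ itself holds for every $S$. This proves (7) for $t_0\ge1/\gamma_1$, with $c_0=\frac12(\eta\gamma_1/\rho)^{t_0}$. Applying (7) to $y=P^{t-t_0}\mathbf 1$ proves (iii).

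**Step 4.** We use the weighted-norm argument of [19]. Apply (7) with $A=16C_1$ and $\gamma=1/4$, taking $t_0$ so large that $e^{-c_5t_0}\le1/2$. Define
$$\|v\|_*=\|v\|_1+\frac{c_0}{4C_1}\|v\|_q.$$
Let $\langle v\rangle=0$.

Suppose first that $\|v\|_q\le8C_1\|v\|_1$. The positive and negative parts of $v$ each have $\ell_1$ norm $\|v\|_1/2$. By (7), their images under $P^{t_0}$ are both at least $c_0\|v\|_1/2$ on a common set of at least $n/2$ agents. Hence $\|P^{t_0}v\|_1\le(1-c_0/2)\|v\|_1$, and (6) gives
$$\|P^{t_0}v\|_*\le\Big(1-\frac{c_0}4\Big)\|v\|_1+\frac12\cdot\frac{c_0}{4C_1}\|v\|_q .$$
If instead $\|v\|_q>8C_1\|v\|_1$, then $\|P^{t_0}v\|_1\le\|v\|_1$ and (6) give
$$\|P^{t_0}v\|_*\le\Big(1+\frac{c_0}4\Big)\|v\|_1+\frac12\cdot\frac{c_0}{4C_1}\|v\|_q\le\Big(1-\frac{c_0}4\Big)\|v\|_1+\frac34\cdot\frac{c_0}{4C_1}\|v\|_q .$$
In both cases $\|P^{t_0}v\|_*\le(1-c_0/4)\|v\|_*$. The norms $\|\cdot\|_*$ and $\|\cdot\|_q$ are equivalent with constants independent of $n$, and $P$ preserves the mean. Together with (i), this proves (ii). ∎

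## Appendix B. Proof of Theorem 1

**Proof.** Choose $q$ with $\theta'<1/q'<\theta$, where $q'=q/(q-1)$. Then $\rho^q<\rho_c$, and we take $\eta$ from Lemma 1.

The ideal pull matrix is given by $(Qg)_i=g_i+\eta\sum_{j\in\mathcal R}a_{ji}(g_j-g_i)$. It is row stochastic. Its transpose is the push matrix of the reversed network, which also satisfies Assumptions 1–3. By Lemma 1 and duality,
$$|\langle Q^tg\rangle|\le C_2\|g\|_{q'},\qquad\|Q^tg-\langle Q^tg\rangle\mathbf 1\|_{q'}\le C_2e^{-ct}\|g\|_{q'}. \tag{8}$$
Fix $\gamma\in(0,1/2)$ with $C_2(2\gamma)^{1/q'}\le1/8$. Take $T=O(\ln(1/\beta))$ such that $T\ge t_\gamma$ and $e^{-cT}\le\beta$. Steps 1–3 analyze Algorithm 1 conditionally on the history before it starts, with $\bar z=\langle z\rangle$.

**Step 1.** The updates (1) and (2) can be written as
$$y\leftarrow[Py+M\epsilon]_M,\qquad g\leftarrow[Qg+\epsilon]_1,$$
where $|\epsilon_i|\le b_i+\chi_i$ and $(\mathbb E\chi_i^r)^{1/r}\le C_r\beta$ for every $r\ge1$.

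To see this for (1), condition on the history before the phase. The regular links contribute $\eta$ times an average of $N$ independent variables, each bounded in absolute value by $MD_i/d$. Their mean is $(\mathcal Ly)_i$, up to a rounding error of at most $2\beta$. Whatever the attack, the Byzantine links contribute at most $\eta M/d$ times their average number, and that number has expectation $2db_i$. By Assumption 1 and the Marcinkiewicz–Zygmund inequality, the deviations of these two terms from their expectations have $L^r$ norm at most $C_rMN^{-1/2}\le C_rM\beta$. The argument for (2) is the same, with $M$ replaced by $1$.

Since $0\le b_i\le1$, Assumption 4 now gives
$$(\mathbb E\|\epsilon\|_1^2)^{1/2}\le C\beta,\qquad(\mathbb E\|\epsilon\|_{q'}^{2q'})^{1/(2q')}\le C\beta^{1/q'}. \tag{9}$$

**Step 2.** Let $y^t=P^t\mathbf 1$ and $w^t=P^tz$, so that $0\le w^t\le y^t$. Lemma 1(i) gives
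$$\|(y^t-M)_+\|_1\le M^{1-q}\|y^t\|_q^q\le C\beta^{1/q'}.$$
Clipping and $P$ are nonexpansive in $\ell_1$. Hence
$$\|\hat y^{t+1}-y^{t+1}\|_1\le\|\hat y^t-y^t\|_1+M\|\epsilon^t\|_1+C\beta^{1/q'}.$$
Since $M\beta=\beta^{1/q'}$, it follows from (9) that $(\mathbb E\|\hat y^T-y^T\|_1^2)^{1/2}\le CT\beta^{1/q'}$. The same bound holds for $\hat w^T-w^T$.

We have $|\hat z_i-\bar z|\le1$ and $\hat y_i^T|\hat z_i-\bar z|\le|\hat w_i^T-\bar z\hat y_i^T|$. Therefore
$$\Delta_0:=\frac1n\sum_iy_i^T|\hat z_i-\bar z|\le\|\hat w^T-w^T\|_1+2\|\hat y^T-y^T\|_1+\|P^T(z-\bar z\mathbf 1)\|_1 .$$
The last term is at most $C\beta$ by Lemma 1(ii). Put $\Delta=\Delta_0/(\gamma c_\gamma)$. By Lemma 1(iii) and Markov's inequality,
$$\mathbb E\Delta^2\le CT^2\beta^{2/q'},\qquad|\{i:|\hat z_i-\bar z|>\Delta\}|\le2\gamma n. \tag{10}$$

**Step 3.** The correct vote at index $j$ is $\iota_j=\mathbb I\{\bar z\ge j/J\}$. Call $j$ *separated* if $|j/J-\bar z|>\Delta$. For the pull phases of index $j$, put $\tilde g^t=g^t-\iota_j\mathbf 1$. If $j$ is separated, then $\|\tilde g^0\|_{q'}\le(2\gamma)^{1/q'}$ by (10).

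The entries of $Qg^t$ lie in $[0,1]$, so clipping only reduces the perturbation. Thus $\tilde g^{t+1}=Q\tilde g^t+\epsilon^t$, where $\epsilon^t$ satisfies (9). Define
$$X=C_2\sum_{t<T}\|\epsilon^t\|_{q'},\qquad Y=C_2e^{-cT}+C_2\sum_{t<T}e^{-c(T-1-t)}\|\epsilon^t\|_{q'} .$$
For separated $j$, (8) gives
$$|\langle\tilde g^T\rangle|\le\tfrac18+X,\qquad\|\tilde g^T-\langle\tilde g^T\rangle\mathbf 1\|_{q'}\le Y.$$
A wrong vote requires $|\tilde g_i^T|\ge1/2$. The fraction of wrong votes is therefore at most $\mathbb I\{X>1/8\}+(4Y)^{q'}$. By (9) and the inequalities of Minkowski and Markov, the expectation of this bound is at most
$$CT^{2q'}\beta^2+C\beta\le C\beta.$$

Let $V_i\in[0,1]$ be the fraction of all indices that are separated and receive a wrong vote from agent $i$. Then $\mathbb E\|V\|_2^2\le\mathbb E\|V\|_1\le C\beta$. At most $2\Delta J+1$ indices are not separated, so
$$|z_i^{\rm out}-\bar z|\le2\Delta+2/J+V_i.$$
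Using (10) and $1/q'>\theta'$, we conclude that
$$\frac1n\sum_i\mathbb E|z_i^{\rm out}-\bar z|^2\le C(\beta+\beta^{2\theta'}). \tag{11}$$

**Step 4.** The map $x\mapsto x-\nabla f_i(x)/L$ is a contraction with factor $1-1/\kappa$. By Assumption 5, it maps the ball of radius $G$ into the ball of radius $4G$. Hence the projected stochastic step in Algorithm 2 differs from the exact step by at most $G\sqrt\beta$ in root mean square.

The average over $i$ of these maps fixes $\tilde x^*$, and the final projection does not increase the distance to $\tilde x^*$. Let $\mathsf e_t$ be the root-mean-square error over the regular agents after $t$ outer iterations. Applying (11) to each coordinate gives
$$\mathsf e_{t+1}\le(1-1/\kappa)\,\mathsf e_t+G\sqrt\beta+8G\sqrt{Cp(\beta+\beta^{2\theta'})},\qquad\mathsf e_0\le G.$$
After $\lceil\kappa\ln(1/\beta)\rceil$ iterations, this is the stated error bound. Each iteration takes $p(J+2)TN$ rounds, which gives the bound on $K$. ∎

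## Appendix C. Proof of Theorem 2

**Proof.** Let $\mathbf e$ be a unit vector. An agent with *label* $t\in\{-1,0,1\}$ has the cost $\frac u2\|x-tG\mathbf e/2\|^2$ and deterministic samples. Any assignment of labels satisfies Assumption 5. We will use the inequality
$$\|x-\bar x\mathbf e\|^2+\|x+\bar x\mathbf e\|^2\ge2\bar x^2. \tag{12}$$

**Step 1 (The case $\theta''\ge1/2$).** Here it suffices to prove a bound of $cG^2\beta$. Take groups $A_+$ and $A_-$ of size $n_0$, with labels $+1$ and $-1$. Take also a group $A_0$ of size $\lfloor\beta n_0\rfloor$, with label $0$. Let $a_{ij}=(1-\beta)/n_0$ for distinct agents within $A_+$ or within $A_-$. Let $a_{ij}=a_{ji}=1/(2n_0)$ between $A_0$ and $A_+\cup A_-$, and let all other frequencies be zero. This matrix is doubly substochastic, and hence a mixture of partial permutation matrices. It therefore defines a network with $d=1$.

In instance $\omega=\pm1$, the regular agents are $A_\omega\cup A_0$. The remaining group is Byzantine but runs the method faithfully. Assumptions 1, 3 and 4 hold. If $|S|\le n/2$ and $|S\cap A_\omega|=\alpha n_0$, then $\alpha\le(1+\beta)/2$, and the cut of $S$ has weight at least
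$$(1-\beta)\alpha(1-\alpha)n_0+\frac{1-\alpha}2|S\cap A_0|\ge\frac{1-3\beta}2|S|.$$
So Assumption 2 holds for small $\beta$.

The two executions are identical, while the minimizers are $\pm\bar x\mathbf e$ with $\bar x\ge G/4$. Summing (12) over $A_0$ gives (3), for every method and at every time.

**Step 2 (The network for $\theta''<1/2$).** Now $\rho>1$, and it suffices to prove a bound of $cG^2\beta^{2\theta''}$. Choose distinct rational numbers $r>\rho_c$ and $\rho_1\in(1,\rho)$ such that
$$1-\ln\rho_1/\ln r<\theta''.$$
Choose also a rational $\mu\in(2\Phi,1)$, a large integer $W$ and a small rational $\tau>0$. The last two are fixed in Step 3, independently of $\beta$. Put $\nu=2/((1+r)(1+\rho_1))$, and let $H$ be the least integer with $2r^{-H}\le\beta$. Define
$$h_0=1,\qquad h_{\ell+1}-h_\ell=\frac{2\mu W}{\nu\rho_1}\Big(\frac r{\rho_1}\Big)^\ell,\qquad\varepsilon=\frac\tau{h_{H+1}} .$$
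Since $r\neq\rho_1$ and $r/\rho_1\le r^{\theta''}$, we have $h_{H+1}\le Cr^{H\theta''}$. Hence
$$\varepsilon\ge c\beta^{\theta''}. \tag{13}$$

The agents form classes $(\sigma,\ell)$, with side $\sigma=\pm1$ and level $0\le\ell\le H+1$. Level $H+1$ is Byzantine, and the other levels are regular. The class sizes are
$$n_{\sigma,0}=n_0W(1+\sigma\varepsilon),\qquad n_{\sigma,\ell}=n_0r^{-\ell}(1+\sigma\varepsilon h_\ell)\quad(\ell\ge1).$$
Each agent has in-slots, each reserved for one source class, and out-slots. Their numbers are $d$ times the entries of the following table, where $d$ is a common denominator of the entries.

| Class | In from $(-\sigma,0)$ | In from $(\sigma,\ell-1)$ | In from $(\sigma,\ell+1)$ | Out |
|---|---|---|---|---|
| $(\sigma,0)$ | $\mu$ | 0 | $\nu/W$ | $\mu+\nu\rho_1/W$ |
| $(\sigma,\ell)$, $1\le\ell<H$ | 0 | $\nu r\rho_1$ | $\nu$ | $\nu(r+\rho_1)$ |
| $(\sigma,H)$ | 0 | $\nu r\rho_1$ | 0 | $\nu(r+\rho_1)$ |
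| $(\sigma,H+1)$ | 0 | $\nu r\rho_1$ | 0 | 0 |

The *pool* of a regular class consists of its out-slots and all in-slots reserved for it. The two numbers are equal. Indeed, at level $0$ this is the identity
$$(\mu W+\nu\rho_1)(1+\sigma\varepsilon)=\mu W(1-\sigma\varepsilon)+\nu\rho_1(1+\sigma\varepsilon h_1).$$
At levels $1\le\ell\le H$ it reduces to $(r+\rho_1)h_\ell=\rho_1h_{\ell+1}+rh_{\ell-1}$. Both identities follow from the definition of $h$.

Let $\pi=0$ in cases (I) and (II), and $\pi=r^{-H}$ in case (III). To a pool with $m$ out-slots, add $\pi m$ out-slots and $\pi m$ in-slots, each owned by a new Byzantine agent. All parameters are rational, so these numbers and the class sizes are integers for arbitrarily large $n_0$.

At every time, independently for each pool, match the out-slots to the in-slots uniformly at random. This defines $\mathcal G^k$. When $\pi=0$, no Byzantine agent has an out-link.

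**Step 3 (The assumptions).** The regular rows of the table sum to at most $2$ when $W$ is large. Thus $D_i\le2d$, and Assumption 1 holds. Level $H+1$ contributes at most $r^{-H}$ to $\frac1n\sum_ib_i$, and the added agents contribute at most $\pi$. This gives Assumption 4.

The added slots multiply all regular frequencies by $1/(1+\pi)$, so first let $\pi=0$. Frequencies are uniform between any two classes. For $1\le\ell\le H$, the total frequencies from $(\sigma,\ell-1)$ to $(\sigma,\ell)$ and in the reverse direction are
$$n_0\nu\rho_1r^{1-\ell}(1+\sigma\varepsilon h_\ell)\qquad\text{and}\qquad n_0\nu r^{1-\ell}(1+\sigma\varepsilon h_{\ell-1}). \tag{14}$$
Between the two classes of level $0$, the ratio of the frequencies is $(1+\varepsilon)/(1-\varepsilon)$. Since $0<\varepsilon h_\ell\le\tau$, Assumption 3 holds as soon as $\rho_1(1+\tau)/(1-\tau)\le\rho$.

For Assumption 2, let $|S|\le n/2$, and let $S_0$ be the part of $S$ at level $0$. The $O(\cdot)$ constants below depend only on $r$. By (14), an agent at level $\ell\ge1$ has $s$-weight $\frac r{1+r}+O(\tau)$ towards level $\ell-1$, and at most $\frac1{1+r}+O(\tau)$ towards regular agents at level $\ell+1$. An agent at level $0$ has $s$-weight $O(1/W)$ towards level $1$.

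Regard these weights as a flow directed towards level $0$, and sum its net outflow over $S$. The cut pairs that join different levels then have total weight at least
$$\Big(\frac{r-1}{r+1}-O(\tau)\Big)|S\setminus S_0|-O(1/W)|S_0| .$$

The two classes of level $0$ are joined by total weight $\mu n_0W$. Let $S$ contain fractions $\alpha_+$ and $\alpha_-$ of them, and put $\alpha=\alpha_++\alpha_-$. We have $|S_0|=n_0W\alpha(1+O(\tau))$ and $n/2\le n_0(W+\frac1{r-1})$. Hence $\alpha\le1+O(\tau+1/W)$, and the cut pairs within level $0$ have weight
$$\mu n_0W(\alpha-2\alpha_+\alpha_-)\ge\mu n_0W\alpha\Big(1-\frac\alpha2\Big)\ge\Big(\frac\mu2-O(\tau+1/W)\Big)|S_0| .$$

Both $(r-1)/(r+1)$ and $\mu/2$ exceed $\Phi$. Fix $\tau\le1/2$ small and $W$ large. The conductance is then at least some $\Phi_1>\Phi$ that does not depend on $H$. Since $\pi\le\beta_0$, Assumption 2 survives the factor $1/(1+\pi)$ when $\beta_0$ is small.

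**Step 4 (Reduction to an ideal process).** In instance $\omega=\pm1$, give the label $\omega\sigma$ to the regular agents on side $\sigma$. Since every $h_\ell\ge1$, the minimizer is $\omega\bar x\mathbf e$ with
$$\bar x\ge\varepsilon G/2. \tag{15}$$

For each instance and each regular class $A$, define an *ideal agent* by induction on time. It has the cost and the slots of class $A$, and it runs the given method. In cases (II) and (III), it has private randomness and a uniform identifier. Let $\mathsf p_A^k$ be the law of its message at time $k$. On each in-slot reserved for a class $A'$, it receives an independent message with law
$$\mathsf q_{A'}^k=\frac{\mathsf p_{A'}^k+\pi\,\mathrm{Unif}(\Sigma)}{1+\pi}.$$
Here $\Sigma$ is the message alphabet, which is needed only when $\pi>0$.

This definition uses the table, the labels and $n$, but not the individual class sizes. Consequently, the ideal agent of $(\sigma,\ell)$ in instance $+1$ has the same law as that of $(-\sigma,\ell)$ in instance $-1$.

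Step 5 shows that, for large $n_0$, the model of each regular agent is within total variation distance $1/4$ of the model of its ideal agent. Granting this, pair the agents of $(\sigma,\ell)$ in instance $+1$ with those of $(-\sigma,\ell)$ in instance $-1$. We can form at least $(1-\tau)n$ disjoint pairs. In each pair the two laws are within distance $1/2$, so (12) shows that the two mean-square errors sum to at least $\bar x^2$. By (13) and (15),
$$\mathrm{Err}_+^k+\mathrm{Err}_-^k\ge(1-\tau)\bar x^2\ge cG^2\beta^{2\theta''}.$$

**Step 5 (Comparison with the ideal process).** We may draw the identifiers independently, because conditioning on their being distinct changes any probability by at most $1/n$. For fixed $\beta$, the smallest regular class has size $n_{\min}\ge c_\beta n$, with $c_\beta>0$.

*Case (I).* By induction on time, every agent has exactly the state of its ideal agent, whatever the matchings are.

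*Case (II).* Starting from agent $i$ at time $k$, reveal backwards in time the senders of all messages that can affect $x_i^k$. This reveals at most $\Lambda=(2d+1)^k$ agents and at most $\Lambda$ in-slots. Each revealed in-slot is matched to a uniform unused out-slot of its pool. The probability of ever meeting an agent twice is therefore at most
$$\frac{2d\Lambda^2}{n_{\min}-\Lambda}.$$
This tends to zero, uniformly for $k\le\ln n/(3\ln(2d+1))$.

If no agent is met twice, the messages received by any revealed agent depend on disjoint sets of other agents. The matchings are independent of the private randomness. Induction on time then shows that, conditionally on this event, $x_i^k$ has the ideal law.

*Case (III).* At time $k$, consider the pool of class $A$, with $m$ regular out-slots. The Byzantine agents draw a fresh independent sample of size $(1+\pi)m$ from $\mathsf q_A^k$. The draw *succeeds* if the sample, as a multiset, contains the $m$ regular messages. In that event they put the remaining $\pi m$ symbols on their own out-slots, without looking at the matching. Otherwise they send arbitrary symbols.

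Regular out-degrees are constant, so the current matching is independent of all these messages. After a success, the in-slots therefore receive a uniformly random ordering of the sample.

Couple this execution to an auxiliary one, in which the in-slots always receive a uniformly random ordering of the fresh sample. The two executions agree until the first failed draw. In the auxiliary execution all in-slots receive independent messages, so the regular agents are independent copies of their ideal agents.

It remains to bound the probability of failure in the auxiliary execution. For each symbol, its expected count in the sample exceeds its expected count on the regular out-slots by $\pi m/|\Sigma|$. The first count is a sum of at most $2m$ independent indicators. The second is $m/|A|$ times a sum of $|A|$ independent indicators. By Hoeffding's inequality, applied to each count, the first is smaller than the second with probability at most
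$$2\exp\Big(-\frac{\pi^2n_{\min}}{4|\Sigma|^2}\Big)\le2\exp\Big(-\frac{c_\beta\pi^2n^{1/3}}4\Big).$$
There are at most $n^{1/3}$ symbols, $2(H+1)$ pools and $\exp(n^{1/4})$ times. A union bound shows that the probability of any failure tends to zero, uniformly over the methods. This completes the comparison in all three cases. ∎

## Appendix D. Proof of Theorem 3

**Proof.** Algorithm 2 is deterministic and anonymous, and its running time and alphabet do not depend on $n$ or $d$. If $\theta>0$, Theorem 1 therefore gives $\mathcal E(\beta)=O(\beta+\beta^{2\theta'})$ for all three errors and every $\theta'\in(0,\theta)$. For any $\rho$, the constant model $0$ gives $\mathcal E(\beta)\le G^2$.

In Theorem 2, $n$ can be arbitrarily large. Any fixed time thus falls under case (II), and any fixed alphabet falls under case (III). In case (I), one of the two instances has at least half of the error in (3) at infinitely many times. Hence $\mathcal E(\beta)=\Omega(\beta+\beta^{2\theta''})$ for every $\theta''\ge0$ with $\theta''>\theta$.

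Letting $\theta'$ and $\theta''$ approach their limits gives the exponent. If $\rho<\sqrt{\rho_c}$, then $\theta>1/2$ and we may take $\theta'=1/2$. If $\rho>\rho_c$, we may take $\theta''=0$. ∎
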